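\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}
\newcommand{\G}{\mathcal G}
\newcommand{\CC}{\mathcal C}
\newcommand{\Y}{\mathbb Y}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathsf H}
\newcommand{\bt}{\mathbf t}
\newcommand{\bc}{\mathbf c}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\numberwithin{equation}{section}

\title{A Sard theorem for parabolic optimal control problems\\ with fixed spatial distribution of the controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

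\begin{document}

\maketitle

\begin{abstract}
We study optimal control of a semilinear parabolic equation by box-constrained controls that depend only on time and enter the problem linearly. Lipschitz stability of the solutions is known under growth conditions imposed on the unknown solution. We prove that for almost every target no such condition is needed. The elliptic operator is assumed symmetric, the control bounds constant, the cost of the control independent of the state, and the data sufficiently regular. Convexity is not assumed. Let $0\le\beta<1$. For an open, dense and prevalent set of targets of class $C^\beta$ in time, the optimality system has finitely many solutions, each of them is bang-bang with finitely many simple switches, and the optimality mapping is strongly metrically subregular at each of them. For $\beta\ge1/2$ we require the control profiles and the initial state to belong to the domain of the elliptic operator. The statement is false for targets that are Lipschitz continuous in time.
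\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain, let $T>0$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. We consider the problem
\begin{equation}\label{P}
\min_{u\in\U}\Big\{J(u):=\int_Q\big[L_0(x,t,y)-y_d\,y\big]\dd x\dd t+\int_0^T\langle\ell(t),u(t)\rangle\dd t\Big\},
\end{equation}
where $y=y_u$ solves
\begin{equation}\label{state}
\partial_ty+\A y+f(x,t,y)=\langle g(x),u(t)\rangle\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0,
\end{equation}
and, for given numbers $u_{a,j}<u_{b,j}$,
\begin{equation}\label{U}
\U:=\{u\in L^\infty(0,T)^m:\ u_{a,j}\le u_j\le u_{b,j}\ \text{a.e.},\ j=1,\dots,m\}.
\end{equation}
The functions $g_1,\dots,g_m$ are the spatial profiles of the controls. We call $y_d$ the \emph{target} and regard it as the parameter of the problem. For $L_0=y^2/2$ and $\ell=0$, the objective differs by a constant from $\frac12\|y_u-y_d\|^2_{L^2(Q)}$.

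Dom\'inguez Corella, Jork and Veliov \cite{DJV} proved that the optimality mapping of such a problem is \emph{strongly metrically subregular} (SMsR) at a stationary control $\bar u$ if
\begin{equation}\label{B0}
J'(\bar u)(u-\bar u)+J''(\bar u)(u-\bar u)^2\ge c\,\|u-\bar u\|_{L^1}^2\quad\text{for all }u\in\U\text{ near }\bar u.
\end{equation}
Conditions of this kind appear in \cite{OV} for ordinary differential equations and in \cite{DJV2} for distributed controls; see also the survey \cite{JOV}. Many stability and error estimates \cite{DH,CWW,CMR} use the \emph{structural assumption} on the switching function $\bar\sigma$,
\begin{equation}\label{struct}
\operatorname{meas}\{t:\ |\bar\sigma_j(t)|\le\delta\}\le C\delta\qquad\text{for all }\delta>0,\ j=1,\dots,m,
\end{equation}
together with a second order condition when the problem is not convex. These hypotheses concern the unknown solution. It is therefore important to know whether the resulting theory describes typical problems or exceptional ones.

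In finite dimensions, questions of this type are settled by versions of Sard's theorem \cite{SR,DIL}. There are also generic nondegeneracy results for smooth infinite-dimensional problems \cite{Joly,BMN}. For affine control problems, the closest result known to us is due to Dom\'inguez Corella and Wachsmuth \cite[Theorem 3.11]{DW}: a Baire-generic linear perturbation of the cost, taken in $L^\infty$, produces a bang-bang strict global minimizer. That theorem gives no rate of stability and no information on the switching structure or on the other stationary points. The Sard--Smale theorem does not apply directly, because the control is not a differentiable function of the switching function near a multiple zero. This obstruction is real. Singular arcs can persist under smooth perturbations \cite{F13}, and they exclude subregularity \cite{DW}.

Our main result, Theorem \ref{main}, shows that the answer depends on the time regularity of the target. Let $0\le\beta<1$. Under Assumptions \ref{A1}--\ref{A3}, the following statements hold for an open, dense and prevalent set of targets in $C^\beta([0,T];L^r(\Omega))$, where $r>\max\{2,1+n/2\}$.
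\begin{itemize}
\item There are finitely many stationary controls. Each is bang-bang with finitely many simple switches and satisfies \eqref{struct}.
\item The optimality mapping is SMsR at every solution, in the metrics of \cite{DJV}. A Lipschitz error bound even holds without localization in the control.
\item Every local minimizer has quadratic growth in $L^1$.
\end{itemize}
More precisely, these statements hold with probability one after an arbitrarily small Brownian motion in time (a fractional one if $\beta\ge1/2$) is added to any given target through $m$ fixed spatial profiles. For $\beta=1$, subregularity can fail on an open set of targets (Theorem \ref{sharp}).

All assumptions concern only the data. Compared with \cite{DJV}, we require a symmetric operator, constant bounds, a control cost that does not depend on the state, and more regularity. For $\beta<1/2$ the assumptions cover the tracking functional with characteristic functions of disjoint Lipschitz subdomains as profiles. For $\beta\ge1/2$ we need $g_j$ and $y_0$ in the domain of $\A$.

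The main difficulty is to exclude multiple zeros of the switching function for \emph{all} stationary controls at once. These controls depend on the whole path of the noise and need not be unique. We use a consequence of the fixed spatial distribution: the switching function is Lipschitz continuous with respect to the second primitive of the control. We divide $\U$ into cells that are small in this weak norm and apply Girsanov's theorem to one control in each cell. The cells that are compatible with a given switching function are then counted by the volume of a zonoid. The argument is modeled on the Kac--Rice first moment method \cite{AW}, but does not require differentiability of the optimality system. The idea that a rough perturbation can restore well-posedness, and its formulation through prevalence, come from the theory of regularization by noise \cite{NO,Davie,CG,GG}.

Section \ref{S2} contains the assumptions and standard facts. Regular targets are defined in Section \ref{S3}, and their stability properties are proved in Section \ref{S4}. Section \ref{S5} is devoted to the main theorem and its sharpness. Two lemmas on the regularity of the switching function are proved in the Appendix.

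\section{Notations, assumptions, and standard facts}\label{S2}

For $v:(0,T)\to\R^m$ we write $\|v\|_1:=\sum_j\|v_j\|_{L^1}$ and $\|v\|_\infty:=\max_j\|v_j\|_{L^\infty}$, and $\|v\|_2$ is the $L^2$-norm. The set $\U$ carries the $L^1$-metric. We also use the weak norm
\[
|v|_*:=\max_{j}\max_{t\in[0,T]}\Big|\int_0^t(t-s)v_j(s)\dd s\Big|.
\]
Weak convergence in $\U$ implies convergence in $|\cdot|_*$. The scalar products of $\R^m$ and $L^2(\Omega)$ are $\langle\cdot,\cdot\rangle$ and $(\cdot,\cdot)$, and $(g,z)$ is the vector with components $(g_j,z)$. We abbreviate $H^\gamma(0,T;L^2(\Omega))$ by $H^\gamma(L^2)$ and set
\[
\Y:=H^1(L^2)\cap L^\infty(Q),\qquad\CC:=C^1([0,T])^m,\qquad X_\beta:=C^\beta([0,T];L^r(\Omega)).
\]
Here $r\in(\max\{2,1+n/2\},\infty]$ is fixed. The space $X_0$ consists of the continuous functions and $X_1$ of the Lipschitz continuous ones. The arguments $(x,t)$ of $f$ and $L_0$ are usually omitted.

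\begin{Assumption}\label{A1}
The operator $\A=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i})$ is uniformly elliptic, with $a_{ij}=a_{ji}\in L^\infty(\Omega)$. The profiles $g_1,\dots,g_m$ are linearly independent and belong to $L^\infty(\Omega)\cap H^{s_0}(\Omega)$ for some $s_0\in(0,1/2)$. Moreover, $y_0\in H^1_0(\Omega)\cap L^\infty(\Omega)$ and $\ell\in C^2([0,T])^m$.
\end{Assumption}

\begin{Assumption}\label{A2}
The functions $f$ and $L_0$ are measurable in $x$ and of class $C^4$ in $(t,y)$. They and their $(t,y)$-derivatives up to order four are bounded on bounded subsets of $\Omega\times[0,T]\times\R$. Moreover, $f_y\ge0$.
\end{Assumption}

We regard $\A$ as a self-adjoint operator in $L^2(\Omega)$ with domain $D(\A)\subset H^1_0(\Omega)$, and put $S(t):=e^{-t\A}$.

\begin{Assumption}\label{A3}
A number $\beta\in[0,1)$ is given, and at least one of the following holds:

{\rm(a)} $\beta<1/2$, and $(x,y)\mapsto L_{0,yy}(x,T,y)$ is Lipschitz on bounded subsets of $\Omega\times\R$;

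{\rm(b)} $g_1,\dots,g_m,y_0\in D(\A)$.
\end{Assumption}

These three assumptions are in force throughout. Equation \eqref{state} has a unique bounded weak solution $y_u$, and the bound is uniform in $u\in\U$ \cite[Chapter 5]{Tr}. The next lemma collects the usual energy and maximum estimates.

\begin{Lemma}\label{lin}
Let $0\le a\in L^\infty(Q)$, and let $z$ solve $\partial_tz+\A z+az=h$, $z|_\Sigma=0$, $z(0)=z_0$. Then
\begin{align*}
\|z\|_{H^1(L^2)}+\|z\|_{C([0,T];H^1_0)}&\le C\big(\|h\|_{L^2(Q)}+\|z_0\|_{H^1_0}\big),\\
\|z\|_{L^\infty(Q)}&\le\|z_0\|_{L^\infty}+C\min\big\{\|h\|_{L^r(Q)},\|h\|_{L^1(0,T;L^\infty)}\big\},
\end{align*}
where $C$ depends on $a$ only through an upper bound of $a$. The same holds for the backward equation.
\end{Lemma}

The space $\Y$ is an algebra. If $F$ is a $(t,y)$-derivative of $f$ or $L_0$ of order at most two, the chain rule shows that $y\mapsto F(\cdot,\cdot,y)$ is Lipschitz from bounded subsets of $\Y$ to $\Y$. For $h\in L^2(Q)$ define
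\[
\T h(t):=\int_t^TS(s-t)h(s)\dd s,\qquad\K h(t):=(g,\T h(t)).
\]
Since $H^{s_0}(\Omega)=[L^2,H^1_0]_{s_0}=D(\A^{s_0/2})$, we have
\begin{equation}\label{gint}
\int_0^T\|\A S(s)g_j\|_{L^2(\Omega)}\dd s\le C\int_0^Ts^{s_0/2-1}\dd s<\infty.
\end{equation}
Consequently,
\begin{equation}\label{K1}
(\K h)'(t)=-(g,h(t))+\int_0^{T-t}\big(\A S(s)g,h(t+s)\big)\dd s.
\end{equation}
Thus $h\mapsto(\K h)'$ is bounded from $L^2(Q)$ to $L^2$, from $C([0,T];L^2(\Omega))$ to $C$, and from $BV(0,T;L^2(\Omega))$ to $BV$.

Let $I^\gamma b(s):=\Gamma(\gamma)^{-1}\int_0^s(s-s')^{\gamma-1}b(s')\dd s'$, and let $I^0$ be the identity. By \cite[Theorem 2.1]{GLY},
\begin{equation}\label{frac}
I^\gamma:L^2(0,T)\to H^\gamma(0,T)\quad\text{is an isomorphism for }0\le\gamma<1/2.
\end{equation}
Following \cite{HSY}, a Borel subset of a Banach space is \emph{prevalent} if some compactly supported probability measure gives full measure to all of its translates. We refer to \cite{Bog} for Cameron--Martin spaces and conditioning of Gaussian measures, and to \cite{RY} for Girsanov's theorem and the exponential martingale inequality.

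\section{The optimal control problem and its regular targets}\label{S3}

The adjoint state $p_u$ solves
\[
-\partial_tp+\A p+f_y(y_u)p=L_{0,y}(y_u)-y_d,\qquad p|_\Sigma=0,\qquad p(T)=0,
\]
and the \emph{switching function} is $\sigma_u:=\ell+(g,p_u)$. We have $J'(u)v=\int_0^T\langle\sigma_u,v\rangle\dd t$, and $\sigma_u(T)=\ell(T)$ for all controls and targets. A control $u\in\U$ is \emph{stationary} if $0\in\sigma_u+N_\U(u)$, where $N_\U(u)\subset L^\infty(0,T)^m$ is the normal cone. Equivalently, almost everywhere,
\[
u_j=u_{a,j}\ \text{ where }\sigma_{u,j}>0,\qquad u_j=u_{b,j}\ \text{ where }\sigma_{u,j}<0.
\]
A global minimizer exists, and every $L^1$-local minimizer is stationary; see \cite[Section 3]{DJV}.

For $u\in\U$, let $e_{j,t}$ solve $\partial_se+\A e+f_y(y_u)e=0$ for $s>t$, with $e(t)=g_j$ and zero boundary values. We extend it by zero to $s<t$. The following lemma is proved in the Appendix.

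\begin{Lemma}\label{reg}
Let $y_d$ range over a bounded subset of $X_0$. There is a constant $C$ such that the following holds for all $u,v\in\U$.
\begin{enumerate}
\item $\|y_u\|_\Y+\|p_u\|_\Y+\|\sigma_u\|_\CC\le C$, and
\[
\|y_u-y_v\|_{L^\infty(Q)}+\|p_u-p_v\|_\Y+\|\sigma_u-\sigma_v\|_{H^1}\le C\|u-v\|_1.
\]
The map $X_0\ni y_d\mapsto\sigma_u\in\CC$ is affine, and it is Lipschitz uniformly in $u$.
\item $\|\sigma_u-\sigma_v\|_\infty\le C|u-v|_*$ and $\|\sigma_u-\sigma_v\|_\CC\le C|u-v|_*^{1/3}$.
\item $\sigma_u(t)-\sigma_v(t)=\int_0^Tk(t,s)(u-v)(s)\dd s$, where the matrix $k$ depends continuously on $(y_d,u,v,t,s)$.
\item Replacing $y_d$ by $y_d-h$ adds $\int_t^T(e_{j,t}(s),h(s))\dd s$ to $\sigma_{u,j}(t)$. The element $e_{j,t}\in L^2(Q)$ depends continuously on $(u,t)$.
\end{enumerate}
\end{Lemma}

We call $\sigma\in\CC$ \emph{transversal} if $\Delta(\sigma)>0$, where
\[
\Delta(\sigma):=\min_{1\le j\le m}\min\Big\{|\sigma_j(0)|,\ \min_{t\in[0,T]}\big(|\sigma_j(t)|+|\sigma_j'(t)|\big)\Big\}.
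\]
The function $\Delta$ is Lipschitz on $\CC$. A transversal function has finitely many zeros, all of them simple, so it satisfies \eqref{struct}.

A \emph{pattern} consists of a vertex of the box $\prod_j[u_{a,j},u_{b,j}]$ and a list of indices $j_1,\dots,j_N\in\{1,\dots,m\}$, $N\ge0$. Let $\mathcal O\subset(0,T)^N$ be the open set of all $\tau$ such that $\tau_i<\tau_{i'}$ whenever $i<i'$ and $j_i=j_{i'}$. For $\tau\in\mathcal O$, let $u_\tau$ be the bang-bang control that starts at the given vertex and whose component $j_i$ switches at time $\tau_i$. Different components may switch simultaneously. Put
\[
G_i(\tau,y_d):=\sigma_{u_\tau,j_i}(\tau_i),\qquad i=1,\dots,N.
\]
The function $(t,\tau,y_d)\mapsto\sigma_{u_\tau}(t)$ has continuous partial derivatives. This follows from items 1 and 2 of Lemma \ref{reg} for $t$, from item 3 for $\tau$, and from item 4 for $y_d$. Hence $G$ is of class $C^1$ on $\mathcal O\times X_0$. A stationary control with transversal switching function equals $u_{\bar\tau}$ for some pattern and some $\bar\tau$ with $G(\bar\tau,y_d)=0$.

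\begin{Definition}
A stationary control $\bar u$ is \emph{regular} if $\sigma_{\bar u}$ is transversal and the matrix $\partial_\tau G(\bar\tau,y_d)$ is invertible. The second requirement is void if $N=0$. A target $y_d\in X_0$ is \emph{regular} if all of its stationary controls are regular.
\end{Definition}

Up to nonzero factors in its rows, $\partial_\tau G$ is the Hessian of $\tau\mapsto J(u_\tau)$. The reduction to switching times is classical for ordinary differential equations \cite{ASZ,F03}. We do not require this Hessian to be positive.

\begin{Lemma}\label{open}
A regular target has finitely many stationary controls. All targets in an $X_0$-neighborhood of it are regular and have the same number of stationary controls, with the same patterns. Their switching times are $C^1$ functions of the target.
\end{Lemma}

\begin{proof}
Let $\bar\sigma$ be transversal, and let $\sigma$ be close to $\bar\sigma$ in $\CC$, with $\sigma(T)=\bar\sigma(T)$. Then $\sigma$ is transversal. Each $\sigma_j$ has exactly one zero near each zero of $\bar\sigma_j$ in $(0,T)$, no other zero in $[0,T)$, and the same sequence of signs as $\bar\sigma_j$.

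Let $y_d$ be regular and let $\bar u=u_{\bar\tau}$ be stationary. By the implicit function theorem, the zeros of $G$ near $(\bar\tau,y_d)$ form the graph of a $C^1$ function of the target. By the first paragraph, the corresponding controls are stationary and regular. We call them the branch through $\bar u$.

Now let $y_d^k\to y_d$, and let $u^k$ be stationary for $y_d^k$. Along a subsequence, $u^k\rightharpoonup\bar u\in\U$. By Lemma \ref{reg}, the switching functions converge in $\CC$. Hence $\bar u$ is stationary for $y_d$, and therefore regular. By the first paragraph, $u^k$ lies on the branch through $\bar u$ for large $k$. For $y_d^k=y_d$ this excludes an infinite sequence of distinct stationary controls. For general $y_d^k$ it shows that the finitely many branches contain all stationary controls of nearby targets.
\end{proof}

\section{Strong metric subregularity for regular targets}\label{S4}

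We use the optimality mapping $\Phi$ of \cite{DJV}. Let $\psi=(y,p,u)$, where $u\in\U$, and $y$ and $p$ are bounded and satisfy the boundary, initial and terminal conditions above. For $\zeta=(\xi,\eta,\rho)\in L^r(Q)^2\times L^\infty(0,T)^m$, the inclusion $\zeta\in\Phi(\psi)$ means that, in the weak sense,
\begin{equation}\label{Phi}
\begin{aligned}
\xi&=\partial_ty+\A y+f(y)-\langle g,u\rangle,\\
\eta&=-\partial_tp+\A p+f_y(y)p-L_{0,y}(y)+y_d,\\
\rho&\in\ell+(g,p)+N_\U(u).
\end{aligned}
\end{equation}
Distances are measured by
\[
\|\psi\|:=\|y\|_{L^2(Q)}+\|p\|_{L^2(Q)}+\|u\|_1,\qquad\|\zeta\|:=\|\xi\|_{L^2(Q)}+\|\eta\|_{L^2(Q)}+\|\rho\|_\infty.
\]
As in \cite{DJV}, we fix an arbitrary constant $C_{pe}$ and call $\zeta$ admissible if $\|\xi\|_{L^r(Q)}\le C_{pe}$. The mapping $\Phi$ is SMsR at $(\bar\psi,0)$, where $0\in\Phi(\bar\psi)$, if there is $\kappa$ such that $\|\psi-\bar\psi\|\le\kappa\|\zeta\|$ for all $\psi$ near $\bar\psi$ and all small admissible $\zeta\in\Phi(\psi)$.

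\begin{Theorem}\label{smsr}
Let $y_d\in X_0$ be a regular target.
\begin{enumerate}
\item There is $\kappa>0$ such that, for every $\psi$ and every admissible $\zeta\in\Phi(\psi)$,
\[
\min_{\bar\psi\in\Phi^{-1}(0)}\|\psi-\bar\psi\|\le\kappa\|\zeta\|.
\]
In particular, $\Phi$ is SMsR at $(\bar\psi,0)$ for each of the finitely many $\bar\psi\in\Phi^{-1}(0)$.
\item For every $L^1$-local minimizer $\bar u$ there are $c,\delta_0>0$ such that $J(u)\ge J(\bar u)+c\|u-\bar u\|_1^2$ for all $u\in\U$ with $\|u-\bar u\|_1\le\delta_0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $\mathcal S$ be the set of stationary controls. We first find $\kappa_0>0$ such that
\begin{equation}\label{eb}
\rho\in\sigma_u+N_\U(u)\quad\Longrightarrow\quad\operatorname{dist}_{L^1}(u,\mathcal S)\le\kappa_0\|\rho\|_\infty.
\end{equation}
If there is none, take $\rho^k\in\sigma_{u^k}+N_\U(u^k)$ with $\operatorname{dist}(u^k,\mathcal S)>k\|\rho^k\|_\infty$. Then $\rho^k\to0$, and we may assume $u^k\rightharpoonup\bar u$. The sign of $\sigma_{u^k,j}-\rho^k_j$ determines $u^k_j$, and $\sigma_{u^k}-\rho^k\to\bar\sigma:=\sigma_{\bar u}$ in $L^\infty$. Hence $\bar u$ is stationary. It is therefore regular, say $\bar u=u_{\bar\tau}$, and $\delta_k:=\|u^k-\bar u\|_1\to0$. Note that $\delta_k>0$ and $\|\rho^k\|_\infty=o(\delta_k)$.

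Put $w^k:=\sigma_{u^k}-\bar\sigma$. Then $\|w^k\|_{H^1}\le C\delta_k$ and $w^k(T)=0$. By transversality, $u_j^k$ differs from $\bar u_j$ only within distance $O(\delta_k)$ of the zeros of $\bar\sigma_j$. Within such a distance of a zero $\bar t$ we have, uniformly,
\[
\sigma_{u^k,j}(t)=\bar\sigma_j'(\bar t)(t-\bar t)+w_j^k(\bar t)+o(\delta_k).
\]
Define $\tau_i^k:=\bar\tau_i-w^k_{j_i}(\bar\tau_i)/\bar\sigma'_{j_i}(\bar\tau_i)$. The expansion gives
\[
\|u^k-u_{\tau^k}\|_1=o(\delta_k),\qquad\sigma_{u^k,j_i}(\tau^k_i)=o(\delta_k).
\]
A possible zero at $T$ contributes only $o(\delta_k)$ to the first quantity, because $w^k(T)=0$. By Lemma \ref{reg}, $G(\tau^k,y_d)=o(\delta_k)$. Since $\partial_\tau G(\bar\tau,y_d)$ is invertible, $|\tau^k-\bar\tau|=o(\delta_k)$. Thus $\delta_k=o(\delta_k)$, a contradiction. This proves \eqref{eb}.

Now let \eqref{Phi} hold with an admissible $\zeta$. Then $y$ is bounded independently of $\psi$ and $\zeta$. Subtracting the equations for $y_u$ and $p_u$ and using Lemma \ref{lin}, we get
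\[
\|y-y_u\|_{L^2(Q)}+\|p-p_u\|_{C([0,T];L^2)}\le C\big(\|\xi\|_{L^2(Q)}+\|\eta\|_{L^2(Q)}\big).
\]
Apply \eqref{eb} to $\rho-(g,p-p_u)$ and use item 1 of Lemma \ref{reg}. This proves the first claim.

For the second claim we use the standard argument based on Ekeland's principle; cf.\ \cite{DMN}. Choose $\delta_0$ so that $\bar u$ minimizes $J$ on the closed ball of radius $2\delta_0$ about $\bar u$ in $\U$, and is the point of $\mathcal S$ nearest to each point of that ball. Suppose that $0<\delta:=\|u-\bar u\|_1\le\delta_0$ and $J(u)<J(\bar u)+c\delta^2$. Ekeland's principle gives $v$ with $\|v-u\|_1\le\delta/2$ that minimizes $J+2c\delta\|\cdot-v\|_1$ on the ball. The ball constraint is inactive at $v$. Hence $v_j=u_{a,j}$ where $\sigma_{v,j}>2c\delta$, and $v_j=u_{b,j}$ where $\sigma_{v,j}<-2c\delta$. The truncation of $\sigma_v$ at $\pm2c\delta$ therefore belongs to $\sigma_v+N_\U(v)$. By \eqref{eb}, $\delta/2\le\|v-\bar u\|_1\le2\kappa_0c\delta$, which is impossible if $c<1/(4\kappa_0)$.
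\end{proof}

\begin{Remark}
It is well known that \eqref{struct} implies $J'(\bar u)(u-\bar u)\ge c\|u-\bar u\|_1^2$ on $\U$; see \cite[Section 4]{DJV}. If $f$ is affine and $L_0$ is convex in $y$, a regular target therefore satisfies \eqref{B0} itself. In general, Theorem \ref{smsr} gives subregularity without \eqref{B0}, also at stationary controls that are not local minimizers.
\end{Remark}

\section{Regularity of almost every target}\label{S5}

\subsection{The main result}

Since the $g_j$ are linearly independent, there are finite linear combinations $\chi_1,\dots,\chi_m$ of eigenfunctions of $\A$ with $(g_i,\chi_j)=\delta_{ij}$. The functions $\chi_j$ and $\A\chi_j$ are bounded. Fix
\[
\HH=\tfrac12\quad\text{if }\beta<\tfrac12,\qquad\HH\in\big(\beta,\tfrac{1+\beta}2\big)\quad\text{if }\beta\ge\tfrac12,\qquad\gamma:=\HH-\tfrac12\in\big[0,\tfrac12\big).
\]
Let $B$ be a standard Brownian motion in $\R^m$, and let $\Theta$ be an independent standard Gaussian vector in $\R^m$. Define
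\[
W(T-s):=\Theta+(I^\gamma B)(s),\qquad0\le s\le T.
\]
The paths of $W$ are H\"older continuous of every order less than $\HH$. For $\beta<1/2$, $W$ is a Brownian motion running backward from the random value $\Theta$.

\begin{Theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold. For every $y_d\in X_\beta$ and every $\eps>0$, the target
\[
y_d(x,t)-\eps\langle\chi(x),W(t)\rangle
\]
is regular with probability one. Consequently, the regular targets form an open, dense and prevalent subset of $X_\beta$. For each of them, every stationary control is bang-bang with finitely many switches and satisfies \eqref{struct}, and the conclusions of Lemma \ref{open} and Theorem \ref{smsr} hold.
\end{Theorem}

The proof needs four lemmas. We fix $y_d$. After dividing $J$ by $\eps$, we may assume that $\eps=1$. If $\beta<1/2$, it suffices to prove the first assertion with $\beta=0$. In the lemmas and in the proof of that assertion we thus have $\beta=0$ or $\beta\ge1/2$. In both cases we can fix $\vartheta$ and $\alpha$ with
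\begin{equation}\label{exps}
\theta:=\frac{\HH-\beta}{1+\HH-\beta}<\vartheta<1-\HH,\qquad\HH<\alpha<1.
\end{equation}
An \emph{interval of level} $l\ge0$ is one of the intervals $[iT2^{-l},(i+1)T2^{-l}]$, $0\le i<2^l$. We denote by $\U_l$ the set of controls in $\U$ that are a.e.\ constant on each interval of level $l$.

\subsection{Auxiliary results}

For $\omega\in C^\beta([0,T])^m$, let $\sigma_u^\omega$ be the switching function for the target $y_d-\langle\chi,\omega\rangle$. The next lemma, proved in the Appendix, shows that the part of $\sigma_u^\omega$ which depends on $u$ is smoother than the part produced by the noise. We write $C^{1,0}$ for $C^1$.

\begin{Lemma}\label{dec}
There is $\sigma^0\in\CC$, independent of $u$ and $\omega$, such that
\[
\sigma_u^\omega(t)=\sigma^0(t)+\int_t^T\omega(s)\dd s+\phi_u^\omega(t),
\]
where $\phi_u^\omega(T)=0$, the vector $(\phi_u^\omega)'(T)$ does not depend on $\omega$, and $\phi_u^\omega|_{[t,T]}$ depends on $\omega$ only through $\omega|_{[t,T]}$. For every $R$ there is $C$ such that, if $\|\omega\|_{C^\beta}\le R$, then
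\begin{equation}\label{dec1}
\|\sigma_u^\omega\|_{C^{1,\beta}}+\|\phi_u^\omega\|_{H^2}\le C,\qquad\|\phi_u^\omega-\phi_v^\omega\|_{H^2}\le C\|u-v\|_2
\end{equation}
for all $u,v\in\U$, and
\begin{equation}\label{dec2}
\|(\phi_u^\omega)''\|_{H^\gamma}\le C2^{\gamma l},\qquad\|(\phi_u^\omega-\phi_v^\omega)''\|_{H^\gamma}\le C2^{\gamma l}\|u-v\|_2
\end{equation}
for all $l\ge0$ and $u,v\in\U_l$.
\end{Lemma}

Let $\mu$ be the law on $\CC$ of $t\mapsto\sigma^0(t)+\int_t^TW\dd s$. It is a Gaussian measure with independent components. Adding to this process a function $\phi\in H^2(0,T)^m$ with $\phi(T)=0$ amounts to replacing $(\Theta,B)$ by $(\Theta+a,B+\int_0^\cdot b\dd s)$, provided that
\begin{equation}\label{shift}
a=-\phi'(T),\qquad I^\gamma b=\phi''(T-\cdot).
\end{equation}

We now compare the law of $\sigma_u^W$ with $\mu$, uniformly in $u$. Call an interval \emph{mixed} for $u\in\U$ if $u$ is not a.e.\ equal on it to a single vertex of the box. Let $M_l(u)$ be the number of mixed intervals of level $l$, and put
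\[
\M(u):=1+\sum_{l\ge0}2^{-\vartheta l}M_l(u).
\]

\begin{Lemma}\label{girs}
For every $\eps_0>0$ there are an event $\G$ with $\PP(\G)\ge1-\eps_0$ and numbers $R,\lambda>0$ such that $\|W\|_{C^\beta}\le R$ on $\G$, and
\[
\PP\big(\G\cap\{\sigma_u^W\in E\}\big)\le e^{\lambda\M(u)}\mu(E)
\]
for all Borel sets $E\subset\CC$ and all deterministic $u\in\U$ with $\M(u)<\infty$.
\end{Lemma}

\begin{proof}
We work in the reversed time $s=T-t$, with the filtration generated by $\Theta$ and $B$. Choose $R$ with $\PP(\|W\|_{C^\beta}\ge R)\le\eps_0/2$. Let $\hat W$ be $W$ stopped at the first $s$ at which its $C^\beta$-norm on $[T-s,T]$ reaches $R$; put $\hat W=0$ if $|\Theta|\ge R$. Then $\|\hat W\|_{C^\beta}\le R$.

For $v\in\bigcup_l\U_l$, define $a_v$ and $b_v$ by \eqref{shift} with $\phi=\phi_v^{\hat W}$. This is possible by \eqref{frac} and \eqref{dec2}. The vectors $a_v$ are deterministic and uniformly bounded. The operator $I^\gamma$ is causal and injective on every interval $(0,s)$, so $b_v$ has a progressively measurable version. Moreover, for every path,
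\begin{equation}\label{bLip}
\|b_{u_a}\|_2\le C_1,\qquad\|b_v-b_{v'}\|_2\le C_12^{\gamma l}\|v-v'\|_2\quad(v,v'\in\U_l).
\end{equation}
Put $Y_v:=\int_0^T\langle b_v,\mathrm dB\rangle$. We bound these integrals by chaining.

Let $\mathcal D_{l,N}$ be the set of vertex-valued controls in $\U_l$ with fewer than $N$ jump points. It has at most $2^{(l+m)N}$ elements. By \eqref{bLip} and the exponential martingale inequality, for $v,v'\in\mathcal D_{l,N}$ the estimate
\begin{equation}\label{inc}
|Y_v-Y_{v'}|\le\lambda_1\sqrt{(l+1)N}\;C_12^{\gamma l}\|v-v'\|_2
\end{equation}
fails with probability at most $2e^{-\lambda_1^2(l+1)N/2}$. The sum of these probabilities over all $l\ge0$, $N\ge1$ and all pairs tends to zero as $\lambda_1\to\infty$. Let $\G$ be the event on which $\|W\|_{C^\beta}<R$, $|Y_{u_a}|\le\lambda_1$, and all the estimates \eqref{inc} hold. For large $\lambda_1$ we have $\PP(\G)\ge1-\eps_0$.

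Let $\M(u)<\infty$. Define $u^l\in\U_l$ to be $u_a$ on the mixed intervals of level $l$ and $u$ elsewhere, and put $u^{-1}:=u_a$. Then $u^l\to u$ in $L^2$. Set
\[
N_l:=1+M_0(u)+\dots+M_{l-1}(u)\le2^{\vartheta l}\M(u).
\]
Every jump point of $u^l$ is the midpoint of an interval of level less than $l$ that is mixed for $u$. Hence $u^{l-1},u^l\in\mathcal D_{l,N_l}$. For $l\ge1$ these two controls differ only on mixed intervals of level $l-1$. Therefore $\|u^l-u^{l-1}\|_2^2\le C2^{-l}N_l$ for all $l\ge0$. Since $\gamma-\frac12=\HH-1$, we obtain
\begin{align*}
\|b_{u^l}-b_{u^{l-1}}\|_2&\le C2^{-(1-\HH-\vartheta/2)l}\M(u)^{1/2}&&\text{for every path},\\
|Y_{u^l}-Y_{u^{l-1}}|&\le C\sqrt{l+1}\;2^{-(1-\HH-\vartheta)l}\M(u)&&\text{on }\G.
\end{align*}
Both series converge by \eqref{exps}. Thus $b_{u^l}$ converges in $L^2(0,T)^m$, uniformly over the paths, to a process $b_u$ with $\|b_u\|_2^2\le C\M(u)$. By the It\^o isometry, its stochastic integral $Y_u$ satisfies $|Y_u|\le C\M(u)$ almost surely on $\G$. By \eqref{dec1}, relation \eqref{shift} holds for $\phi=\phi_u^{\hat W}$, $b=b_u$ and $a=a_u:=\lim a_{u^l}$.

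Put
\[
D_u:=\exp\Big(\langle a_u,\Theta\rangle+\tfrac12|a_u|^2+Y_u+\tfrac12\|b_u\|_2^2\Big).
\]
Novikov's condition holds because $\|b_u\|_2$ is bounded. By Girsanov's theorem, the process $\sigma^0+\int_\cdot^TW\dd s+\phi_u^{\hat W}$ has law $\mu$ under the probability measure $D_u^{-1}\PP$. On $\G$ this process equals $\sigma_u^W$, and $D_u\le e^{\lambda\M(u)}$ almost surely, with $\lambda$ independent of $u$. The claim follows.
\end{proof}

The remaining two lemmas concern only $\mu$. A \emph{configuration} $\bt$ of type $\mathbf k=(k_1,\dots,k_m)\in\mathbb N_0^m$ consists of points $0<t_{j,1}<\dots<t_{j,k_j}<T$, $j=1,\dots,m$. With $t_{j,k_j+1}:=T$, we write
\[
k:=\sum_jk_j,\qquad\Pi(\bt):=\prod_{j=1}^m\prod_{i=1}^{k_j}(t_{j,i+1}-t_{j,i}),\qquad\sigma(\bt):=\big(\sigma_j(t_{j,i})\big)_{j,i}\in\R^k.
\]
Let $\mu_{\bt,x}$ be the Gaussian conditional law of $\sigma$ given $\sigma(\bt)=x$; it equals $\mu$ if $k=0$. It is the translate of $\mu_{\bt,0}$ by an element of $\CC$ that depends linearly on $x$. The first item below is a form of local nondeterminism \cite{Ber}. The second is a version of Bulinskaya's lemma; see \cite{AW}.

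\begin{Lemma}\label{gauss}
\begin{enumerate}
\item Let $0\le t<T$ and $0<d\le T-t$. Under $\mu$, the conditional variance of $\sigma_j(t)$, given finitely many values $\sigma_j(s)$ with $|s-t|\ge d$, is at least $c\,d^{2+2\HH}$. In particular, $\sigma(\bt)$ has a density bounded by $C^k\Pi(\bt)^{-1-\HH}$.
\item $\mu_{\bt,0}(\Delta=0)=0$ for every configuration $\bt$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By independence we may take $m=1$. By \eqref{frac} and \eqref{shift}, every smooth $\phi$ with $\phi(T)=0$ belongs to the Cameron--Martin space of $\mu$, with norm at most $|\phi'(T)|+C\|\phi''\|_{H^\gamma}$. Let $\phi$ be the restriction to $[0,T]$ of a rescaled bump function with $\phi(t)=1$ and support in $(t-d,t+d)$. Its norm is at most $Cd^{-3/2-\gamma}=Cd^{-1-\HH}$. Every functional $\sigma\mapsto\sigma(t)-\sum_ic_i\sigma(s_i)$ with $|s_i-t|\ge d$ takes the value $1$ at $\phi$. Its standard deviation is therefore at least $C^{-1}d^{1+\HH}$. This proves the variance bound. The density bound follows by conditioning successively from right to left.

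The Cameron--Martin space of $\mu_{\bt,0}$ contains all smooth functions that vanish on the finite set $F:=\{t_1,\dots,t_k,T\}$. Hence $\sigma(0)$ and $\sigma'(t)$, $t\in F$, are nondegenerate Gaussian variables, and they are almost surely nonzero. Let $I\subset[0,T]\setminus F$ be a compact interval, and take a smooth $\phi$ that equals $1$ near $I$ and vanishes on $F$. Then $\sigma=\sigma^\perp+X\phi$, where $X$ is a nondegenerate Gaussian variable independent of $\sigma^\perp$. If $\sigma$ has a multiple zero in $I$, then $-X$ is a critical value of the $C^1$ function $\sigma^\perp$. This has probability zero by the theorems of Sard and Fubini. Countably many such intervals cover $[0,T]\setminus F$.
\end{proof}

For $K>0$ and $\nu\in\mathbb N$ define
\[
\eps_\nu:=2^{-(1+\alpha)\nu},\qquad E_j(\sigma):=\{t:|\sigma_j(t)|\le K\eps_\nu\},\qquad\mathcal B_K:=\{\sigma\in\CC:\max_j\|\sigma_j\|_{C^{1,\beta}}\le K\}.
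\]
Let $Z_l(\sigma)$ be the number of pairs $(j,I)$ such that $I$ is an interval of level $l$ meeting $E_j(\sigma)$, and put
\[
\Z(\sigma):=\sum_{l=0}^\nu2^{-\vartheta l}Z_l(\sigma).
\]

\begin{Lemma}\label{expm}
For all $K,\lambda>0$ there is $C$, independent of $\nu$, $\bt$ and $x$, such that
\[
\int_{\mathcal B_K}e^{\lambda\Z}\dd\mu_{\bt,x}\le C^{k+1}.
\]
\end{Lemma}

\begin{proof}
By independence we may take $m=1$ and write $E=E_1(\sigma)$. Fix $l\le\nu$ and put $\delta:=T2^{-l}$, so that $\eps_\nu\le C\delta^{1+\alpha}$. Denote the midpoint of an interval $I$ by $s_I$.

Let $\sigma\in\mathcal B_K$. Suppose that two intervals $I,I'$ of level $l$ meet $E$, and that $|s_I-s_{I'}|=q\delta$ with $q\ge2$. By the mean value theorem, $|\sigma'|\le2K\eps_\nu/\delta\le C\delta^\alpha$ at some point of the convex hull of $I\cup I'$. Since $\alpha>\beta$, it follows that $|\sigma'|\le C(q\delta)^\beta$ on $I$. Hence
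\begin{equation}\label{rolle}
|\sigma(s_I)|\le C\delta(q\delta)^\beta.
\end{equation}

Discard the intervals of level $l$ that contain $T$ or a point of $\bt$; there are at most $2k+1$ of them. The others form at most $k+1$ blocks of consecutive intervals. In a block of $b$ intervals, call the first $\lceil b/2\rceil$ the left half and the others the right half. Let $Z^-$ and $Z^+$ count the intervals meeting $E$ in the left and the right halves, respectively.

Consider a family $\mathcal F$ of intervals from the left halves, and reveal the values $\sigma(s_I)$, $I\in\mathcal F$, from left to right. Suppose that the predecessor $I'$ of $I$ in $\mathcal F$ lies in the same block, with $s_I-s_{I'}=q\delta$. Then the points of $\bt$, the point $T$ and all previously revealed midpoints are at distance at least $q\delta$ from $s_I$. For $q\ge2$, Lemma \ref{gauss} shows that the conditional probability of \eqref{rolle} is at most
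\[
\pi_q:=\min\{1,C\delta(q\delta)^{\beta-1-\HH}\}.
\]
Put $\pi_1:=1$. The $\mu_{\bt,x}$-probability that $\sigma\in\mathcal B_K$ and all members of $\mathcal F$ meet $E$ is thus at most the product of the numbers $\pi_q$ over consecutive members lying in the same block. Splitting the sum at $q=2^{\theta l}$ gives
\[
1\le\Lambda:=\sum_{q\ge1}\pi_q\le C2^{\theta l}.
\]
Let $w:=1/(2\Lambda)$. We expand $(1+w)^{Z^-}$ as the sum of $w^{|\mathcal F|}$ over all families $\mathcal F$ whose members all meet $E$. In each block there are at most $2^l$ choices for the first member. Hence
\[
\int_{\mathcal B_K}(1+w)^{Z^-}\dd\mu_{\bt,x}\le\Big(1+2^lw\sum_{i\ge0}(w\Lambda)^i\Big)^{k+1}\le(1+2^l)^{k+1}.
\]
Revealing the values from right to left gives the same bound for $Z^+$. Since $Z_l\le2k+1+Z^-+Z^+$, the Cauchy--Schwarz inequality yields a constant $c_0>0$ such that
\begin{equation}\label{onelevel}
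\int_{\mathcal B_K}\exp\big(c_02^{-\theta l}Z_l\big)\dd\mu_{\bt,x}\le e^{2(l+1)(k+1)}.
\end{equation}

Put $w_l:=(\lambda/c_0)2^{-(\vartheta-\theta)l}$ and choose $l_0$ with $\sum_{l>l_0}w_l\le1$. For $l\le l_0$ we use $Z_l\le2^l$. For $l_0<l\le\nu$ we use \eqref{onelevel} and H\"older's inequality with exponents $1/w_l$. The integral in the lemma is then at most $C\exp\big(2(k+1)\sum_l(l+1)w_l\big)$, and the series converges.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Fix $\eps_0>0$, and take $\G$, $R$ and $\lambda$ from Lemma \ref{girs}. Let $\mathcal E\subset\G$ be the set on which some stationary control has a switching function that is not transversal. In Steps 1--5 we show that its outer probability $\PP^*(\mathcal E)$ is zero. All constants are independent of $\nu$.

\medskip\noindent\emph{Step 1: coordinates on $\U$.}
For an interval $I$ of level $l$, let $h_I$ be the hat function supported on $I$ with value $1$ at the midpoint. Let $F(t)\in\R^{2^\nu}$ have the entries $(T-t)/T$ and $2^{-\alpha l}h_I(t)$, where $I$ runs over the intervals of all levels $l<\nu$. Then $F(T)=0$, and
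\begin{equation}\label{holder}
|F(t)-F(s)|_{\ell^1}\le C\sum_{l\ge0}2^{-\alpha l}\min\{1,2^l|t-s|\}\le C|t-s|^\alpha.
\end{equation}
With $D:=m2^\nu$, define
\[
\bc(u):=\eps_\nu^{-1}\Big(\int_0^Tu_jF\dd t\Big)_{j=1}^m\in\R^D.
\]
The Faber--Schauder expansion of $s\mapsto(t-s)_+$ consists of $t(T-s)/T$ and of at most one hat function of each level $l$, whose coefficient is at most $T2^{-l}$ in absolute value. Hence, if $u,v\in\U$ and $|\bc(u)-\bc(v)|_{\ell^\infty}\le1$, then
\[
|u-v|_*\le C\eps_\nu\Big(1+\sum_{l<\nu}2^{-(1-\alpha)l}\Big)+C\sum_{l\ge\nu}4^{-l}\le C\eps_\nu.
\]
By Lemmas \ref{reg} and \ref{dec}, we can fix $K$ so that on $\G$, for all such $u$ and $v$,
\begin{equation}\label{close}
\sigma_u^W\in\mathcal B_K,\qquad\|\sigma_u^W-\sigma_v^W\|_\infty\le K\eps_\nu,\qquad|\Delta(\sigma_u^W)-\Delta(\sigma_v^W)|\le K\eps_\nu^{1/3}.
\end{equation}
We use this $K$ in the definitions of $E_j$ and $\Z$. For $\sigma\in\CC$, let
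\[
\U(\sigma):=\{u\in\U:\ u_j=u_{a,j}\text{ where }\sigma_j>K\eps_\nu,\ \ u_j=u_{b,j}\text{ where }\sigma_j<-K\eps_\nu\}.
\]

\medskip\noindent\emph{Step 2: controls with few switches.}
Let $v\in\U$. On each interval $I$ of level $\nu$, replace $v_j$ by a function that equals $u_{b,j}$ on a subinterval, equals $u_{a,j}$ elsewhere, and has the same integral and first moment over $I$. Such a function exists. The integral fixes the length of the subinterval, and sliding the subinterval from one end of $I$ to the other moves the first moment between its extreme possible values. Call the resulting control $\tilde v$. Then $\M(\tilde v)<\infty$. Since $F$ is affine on each such $I$, we have $\bc(\tilde v)=\bc(v)$.

Suppose that $v\in\U(\sigma)$. On an interval of level $l\le\nu$ that does not meet $E_j(\sigma)$, the function $v_j$ equals one of the bounds and is not changed. Thus $M_l(\tilde v)\le Z_l(\sigma)$ for $l\le\nu$. A mixed interval of level $l>\nu$ contains in its interior an endpoint of one of the chosen subintervals, so $M_l(\tilde v)\le2Z_\nu(\sigma)$. Therefore
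\begin{equation}\label{compress}
\M(\tilde v)\le1+C\Z(\sigma)\qquad\text{for }v\in\U(\sigma).
\end{equation}

\medskip\noindent\emph{Step 3: a union bound.}
Fix $z\in[0,1)^D$. The nonempty sets of the form
\[
P=\{u\in\U:\ \bc(u)\in z+\mathbf n+[0,1]^D\},\qquad\mathbf n\in\mathbb Z^D,
\]
will be called cells. They form a finite cover of $\U$. By Step 2, each cell contains a control $u_P$ with $\M(u_P)\le1+\inf_P\M<\infty$. These controls are deterministic. By \eqref{compress},
\begin{equation}\label{rep}
P\cap\U(\sigma)\ne\emptyset\quad\Longrightarrow\quad\M(u_P)\le2+C\Z(\sigma).
\end{equation}

On $\mathcal E$, take a stationary control $u$ with $\Delta(\sigma_u^W)=0$ and a cell $P$ containing it. By \eqref{close}, we have $u\in\U(\sigma^W_{u_P})$, and $\sigma^W_{u_P}$ belongs to
\[
A_\nu:=\{\sigma\in\mathcal B_K:\ \Delta(\sigma)\le K\eps_\nu^{1/3}\}.
\]
Let $n_z(\sigma)$ be the number of cells that meet $\U(\sigma)$. This function is jointly measurable: by weak compactness of $\U$, the condition $P\cap\U(\sigma)\ne\emptyset$ is closed in $(z,\sigma)$ for each $\mathbf n$. Lemma \ref{girs} and \eqref{rep} give a constant $\lambda'$ such that
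\begin{equation}\label{union}
\PP^*(\mathcal E)\le\sum_Pe^{\lambda\M(u_P)}\mu\{\sigma\in A_\nu:P\cap\U(\sigma)\ne\emptyset\}\le C\int_{A_\nu}e^{\lambda'\Z(\sigma)}n_z(\sigma)\dd\mu(\sigma).
\end{equation}

\medskip\noindent\emph{Step 4: counting the cells.}
The number $n_z(\sigma)$ counts the points of $z+\mathbb Z^D$ in $\bc(\U(\sigma))-[0,1]^D$. Its mean over $z\in[0,1)^D$ is the volume of this set. The set is a product of $m$ factors, and the $j$-th factor is a translate of
\[
[0,1]^{2^\nu}+\Big\{d_j\eps_\nu^{-1}\int_{E_j(\sigma)}vF\dd t:\ 0\le v\le1\Big\},\qquad d_j:=u_{b,j}-u_{a,j}.
\]
Recall that the volume of a sum of finitely many segments $[0,x_i]$ in $\R^{d}$ is the sum of $|\det(x_{i_1},\dots,x_{i_d})|$ over $i_1<\dots<i_d$ \cite{Sh}. It follows that the volume of the $j$-th factor is
\begin{equation}\label{zonoid}
\sum_{q=0}^{2^\nu}\Big(\frac{d_j}{\eps_\nu}\Big)^q\int_{\substack{t_1<\dots<t_q\\t_i\in E_j(\sigma)}}\ \sum_{|\mathcal I|=q}\big|\det\big(F_{\mathcal I}(t_1),\dots,F_{\mathcal I}(t_q)\big)\big|\dd t_1\cdots\mathrm dt_q.
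\end{equation}
Here $F_{\mathcal I}$ consists of the entries of $F$ with indices in $\mathcal I$, and the term with $q=0$ equals $1$. Indeed, for a step function $F$ this is the quoted formula. Both the volume and \eqref{zonoid} are continuous under uniform convergence of $F$.

In each determinant, replace the $i$-th column by $F_{\mathcal I}(t_i)-F_{\mathcal I}(t_{i+1})$, where $t_{q+1}=T$. The determinant does not change, because $F(T)=0$. By the Leibniz formula and \eqref{holder}, the sum over $\mathcal I$ is at most
\[
\prod_{i=1}^q|F(t_i)-F(t_{i+1})|_{\ell^1}\le C^q\prod_{i=1}^q(t_{i+1}-t_i)^\alpha.
\]
Multiplying over $j$, we obtain
\begin{equation}\label{count}
\int_{[0,1)^D}n_z(\sigma)\dd z\le\sum_{\mathbf k}\Big(\frac C{\eps_\nu}\Big)^k\int\Pi(\bt)^\alpha\,\mathbf 1\{|\sigma(\bt)|_{\ell^\infty}\le K\eps_\nu\}\dd\bt,
\end{equation}
where the last integral extends over the configurations of type $\mathbf k$.

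\medskip\noindent\emph{Step 5: the limit $\nu\to\infty$.}
Average \eqref{union} over $z$, insert \eqref{count}, and condition on $\sigma(\bt)=x$. The variable $x$ ranges over a cube of volume $(2K\eps_\nu)^k$, which cancels the factor $\eps_\nu^{-k}$. Its density is bounded by Lemma \ref{gauss}. By the Cauchy--Schwarz inequality and Lemma \ref{expm},
\[
\int_{A_\nu}e^{\lambda'\Z}\dd\mu_{\bt,x}\le C^{k+1}\mu_{\bt,x}(A_\nu)^{1/2}.
\]
Let $r_\nu(\bt)\in[0,1]$ be the mean value of $\mu_{\bt,x}(A_\nu)^{1/2}$ over the cube $|x|_{\ell^\infty}\le K\eps_\nu$. We arrive at
\begin{equation}\label{final}
\PP^*(\mathcal E)\le\sum_{\mathbf k}C^{k+1}\int\Pi(\bt)^{\alpha-\HH-1}\,r_\nu(\bt)\dd\bt.
\end{equation}
With $a:=\alpha-\HH>0$, Dirichlet's integral gives
\[
\sum_{\mathbf k}C^k\int\Pi(\bt)^{a-1}\dd\bt=\Big(\sum_{q\ge0}\frac{(C\,\Gamma(a)T^a)^q}{\Gamma(1+aq)}\Big)^m<\infty.
\]
For fixed $\bt$, the translation property of $\mu_{\bt,x}$ and item 2 of Lemma \ref{gauss} give
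\[
r_\nu(\bt)^2\le\mu_{\bt,0}\big(\Delta\le K\eps_\nu^{1/3}+C_\bt\,\eps_\nu\big)\to0\qquad(\nu\to\infty).
\]
By dominated convergence in \eqref{final}, $\PP^*(\mathcal E)=0$. Since $\eps_0$ was arbitrary, almost surely every stationary control has a transversal switching function.

\medskip\noindent\emph{Step 6: invertibility of $\partial_\tau G$.}
Fix a pattern with $N\ge1$ and write $G(\tau;\omega):=G(\tau,y_d-\langle\chi,\omega\rangle)$. By item 4 of Lemma \ref{reg},
\[
G(\tau;\omega+h)=G(\tau;\omega)+\mathcal L(\tau)h,\qquad(\mathcal L(\tau)h)_i:=\int_{\tau_i}^T\big\langle(\chi,e_{j_i,\tau_i}(s)),h(s)\big\rangle\dd s.
\]
The map $\mathcal L(\tau):C^\infty([0,T])^m\to\R^N$ is onto. Otherwise $\sum_ic_i(\chi,e_{j_i,\tau_i}(s))=0$ for a.e.\ $s$, with some $c\ne0$. Let $\tau_*$ be the smallest $\tau_i$ with $c_i\ne0$. Letting $s\downarrow\tau_*$ gives $\sum_{\tau_i=\tau_*}c_i(\chi,g_{j_i})=0$. The vectors $(\chi,g_{j_i})$ in this sum are distinct coordinate vectors, which is a contradiction.

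Fix $\tau^0\in\mathcal O$. By \eqref{frac}, smooth functions belong to the Cameron--Martin space of $W$. Choose smooth $h_1,\dots,h_N$, orthonormal in that space, such that the matrix $\mathsf L(\tau)$ with columns $\mathcal L(\tau)h_i$ is invertible on a neighborhood $\mathcal O'$ of $\tau^0$. We have $W=W^\perp+\sum_iX_ih_i$, where $X$ is a standard Gaussian vector in $\R^N$ independent of $W^\perp$. On $\mathcal O'$,
\[
G(\tau;W)=\mathsf L(\tau)\big(X-\Psi(\tau)\big),\qquad\Psi(\tau):=-\mathsf L(\tau)^{-1}G(\tau;W^\perp).
\]
If $G(\cdot;W)$ has a zero in $\mathcal O'$ with singular derivative, then $X$ is a critical value of the $C^1$ map $\Psi:\mathcal O'\to\R^N$. By the theorems of Sard and Fubini, this has probability zero. There are countably many patterns, and each $\mathcal O$ is covered by countably many sets $\mathcal O'$. Together with Step 5, this proves the first assertion of the theorem.

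\medskip\noindent\emph{Step 7: conclusion.}
Return to the given $\beta\in[0,1)$. The set of regular targets is open in $X_\beta$ by Lemma \ref{open}. It is dense, as one sees by letting $\eps\to0$ along a sequence. Choose $\beta'\in(\beta,\HH)$ and condition $W$ to lie in a closed ball of $C^{\beta'}([0,T])^m$ of positive probability. The resulting law of $-\langle\chi,W\rangle$ has compact support in $X_\beta$. By the first assertion, it gives full measure to every translate of the set of regular targets. This proves prevalence.\qed

\subsection{Sharpness of the H\"older exponent}

\begin{Theorem}\label{sharp}
Let $m=1$, $-u_a=u_b=1$, $f=0$, $y_0=0$, $\ell=0$ and $L_0=y^2/2$, and let $g$ be an eigenfunction of $\A$ with $\|g\|_{L^2(\Omega)}=1$. These data satisfy Assumptions \ref{A1}--\ref{A3} for every $\beta<1$. For all $y_d$ in a neighborhood of $0$ in $X_1$, the unique stationary control is singular on $(T/2,T)$, and $\Phi$ is not SMsR at the corresponding solution.
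\end{Theorem}

\begin{proof}
Let $\lambda>0$ be the eigenvalue and put $d:=(y_d,g)$. Then $y_u=a_ug$, where $a_u'+\lambda a_u=u$ and $a_u(0)=0$. Up to a constant, $J(u)=\frac12\|a_u-d\|_2^2$. This functional is strictly convex, so its minimizer is the only stationary control.

If $\|y_d\|_{X_1}$ is small, then $|d'+\lambda d|\le1/2$ a.e.\ and $|d(0)|<T/4$. Let $\bar u$ equal $\operatorname{sign}d(0)$ until $a_{\bar u}$ meets $d$, and $d'+\lambda d$ afterwards. Before the meeting, $|a_{\bar u}-d|$ decreases at rate at least $1/2$, so the meeting occurs before $T/2$. This control minimizes $|a_u(t)-d(t)|$ for every $t$, and hence it is optimal. On $(T/2,T)$ we have $|\bar u|\le1/2$, and therefore $\sigma_{\bar u}=0$ there.

For $0<c\le1/2$, put $u^k:=\bar u+c\sin(kt)\mathbf 1_{(T/2,T)}\in\U$. Then $-\sigma_{\bar u}\in N_\U(u^k)$, and hence
\[
(0,0,\sigma_{u^k}-\sigma_{\bar u})\in\Phi(y_{u^k},p_{u^k},u^k).
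\]
Since $u^k\rightharpoonup\bar u$, this residual tends to zero by Lemma \ref{reg}. On the other hand, $\|u^k-\bar u\|_1\to cT/\pi$. As $c$ can be arbitrarily small, $\Phi$ is not SMsR.
\end{proof}

\begin{Remark}
Theorem \ref{main} makes no assertion about an individual smooth target, and it gives no bound on the number of switches or on $\kappa$ as $\eps\to0$. In the example of Theorem \ref{sharp}, it shows that for every $\eps>0$ the noise almost surely replaces the singular arc by finitely many bang arcs.
\end{Remark}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{reg}]
\emph{Item 1.} By Lemma \ref{lin}, $y_u$ is bounded in $\Y\cap C([0,T];H^1_0)$ and $p_u$ is bounded in $\Y$. The differences $z:=y_u-y_v$ and $\pi:=p_u-p_v$ solve
\[
\partial_tz+\A z+a_1z=\langle g,u-v\rangle,\qquad-\partial_t\pi+\A\pi+a_2\pi=a_3z,
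\]
with $z(0)=\pi(T)=0$ and
\[
a_1:=\int_0^1f_y(y_v+sz)\dd s,\qquad a_2:=f_y(y_u),\qquad a_3:=\int_0^1\big[L_{0,yy}(y_v+sz)-p_vf_{yy}(y_v+sz)\big]\dd s.
\]
These coefficients are bounded in $\Y$, and $a_1,a_2\ge0$. Lemma \ref{lin} gives
\begin{equation}\label{diff}
\|z\|_{L^\infty(Q)}+\|\pi\|_\Y\le C\|u-v\|_1,\qquad\|z\|_\Y+\|z(T)\|_{H^1_0}\le C\|u-v\|_2.
\end{equation}
It also shows that $y_d\mapsto p_u\in\Y$ is affine, and Lipschitz uniformly in $u$. We have
\begin{equation}\label{Xi}
\sigma_u=\ell+\K\big(L_{0,y}(0)-y_d\big)+\K\Xi_u,\qquad\Xi_u:=L_{0,y}(y_u)-L_{0,y}(0)-f_y(y_u)p_u.
\end{equation}
By \eqref{K1}, $\K$ is bounded from $C([0,T];L^2(\Omega))$ to $\CC$. This proves item 1.

\emph{Items 3 and 4.} Write $e:=e_{j,t}=e^0+e^1$, where $e^0(s):=\mathbf 1_{s\ge t}S(s-t)g_j$ and
\[
\partial_se^1+\A e^1+a_2e^1=-a_2e^0,\qquad e^1(0)=0.
\]
The function $e^0$ is bounded in $L^\infty(Q)$, and as an element of $L^2(Q)$ it depends continuously on $t$. Hence $e^1$ is bounded in $\Y$, and $e\in L^2(Q)$ depends continuously on $(u,t)$. If $-\partial_sw+\A w+a_2w=h$ and $w(T)=0$, integration by parts gives $(g_j,w(t))=\int_t^T(e,h)\dd s$. This proves item 4.

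Let $q$ solve $-\partial_sq+\A q+a_1q=a_3e$, $q(T)=0$. Taking $w=\pi$ and integrating by parts once more, we find
\begin{equation}\label{kernel}
\sigma_{u,j}(t)-\sigma_{v,j}(t)=\int_Qa_3ez\dd x\dd s=\int_0^T\langle k_j(s),(u-v)(s)\rangle\dd s,\qquad k_j:=(g,q).
\end{equation}
The coefficients $a_1,a_2,a_3\in L^\infty(Q)$ depend continuously on $(y_d,u,v)$. Hence $q\in C([0,T];L^2(\Omega))$ depends continuously on $(y_d,u,v,t)$. This proves item 3.

\emph{Item 2.} By \eqref{gint}, $\partial_se$ is bounded in $L^1(t,T;L^2(\Omega))$. Since $e$ is bounded in $L^\infty(Q)$ and $a_3$ in $\Y$, the product $a_3e$ is bounded in $BV(0,T;L^2(\Omega))$, including its jump at $s=t$. The function $a_1q$ is bounded in $\Y$. As $k_j=\K(a_3e-a_1q)$, formula \eqref{K1} shows that $k_j'$ is bounded in $BV$, uniformly in $t$. Let $w(s):=\int_0^s(s-s')(u-v)(s')\dd s'$. Since $k_j(T)=0$, two integrations by parts turn \eqref{kernel} into
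\[
-\langle k_j'(T-),w(T)\rangle+\int_{(0,T)}\langle w,\mathrm dk_j'\rangle.
\]
This proves the first estimate of item 2.

For $h\in H^1(L^2)$, differentiation of \eqref{K1} gives
\[
(\K h)''(t)=(\K\partial_th)'(t)-\big(\A S(T-t)g,h(T)\big).
\]
If $g_j\in D(\A)$, the last term is bounded by $C\|h(T)\|_{L^2}$. If $h(T)\in H^1_0(\Omega)=D(\A^{1/2})$, the spectral theorem bounds its $L^2(0,T)$-norm by $C\|h(T)\|_{H^1_0}$. Thus
\begin{equation}\label{KH2}
\|\K h\|_{H^2}\le C\big(\|h\|_{H^1(L^2)}+\|h(T)\|_{H^1_0}\big),
\end{equation}
and the last term can be omitted under Assumption \ref{A3}(b).

By \eqref{diff}, $\Xi_u$ is bounded in $\Y$ and $\|\Xi_u-\Xi_v\|_\Y\le C\|u-v\|_2$. Moreover,
\[
\Xi_u(T)-\Xi_v(T)=z(T)\int_0^1L_{0,yy}\big(\cdot,T,y_v(T)+sz(T)\big)\dd s.
\]
Under Assumption \ref{A3}(a), the integral is bounded in $H^1(\Omega)\cap L^\infty(\Omega)$. The $H^1_0$-norm of the product is then at most $C\|u-v\|_2$. The same argument with $0$ in place of $y_v(T)$ shows that $\Xi_u(T)$ is bounded in $H^1_0(\Omega)$. In both cases of Assumption \ref{A3} we obtain
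\begin{equation}\label{XiH2}
\|\K\Xi_u\|_{H^2}\le C,\qquad\|\K\Xi_u-\K\Xi_v\|_{H^2}\le C\|u-v\|_2.
\end{equation}
The second estimate of item 2 now follows from the first one and the interpolation inequality $\|\phi\|_{C^1}\le C\|\phi\|_\infty^{1/3}\|\phi\|_{H^2}^{2/3}$, applied to $\sigma_u-\sigma_v=\K\Xi_u-\K\Xi_v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dec}]
In this proof, $p_u$ and $\Xi_u$ correspond to the target $y_d-\langle\chi,\omega\rangle$. Put $V(t):=\int_t^T\omega\dd s$. Then $(-\partial_t+\A)\langle\chi,V\rangle=\langle\chi,\omega\rangle+\langle\A\chi,V\rangle$. Since $(g_i,\chi_j)=\delta_{ij}$, it follows that $\K\langle\chi,\omega\rangle=V-\K\langle\A\chi,V\rangle$. By \eqref{Xi}, the decomposition holds with
\[
\sigma^0:=\ell+\K\big(L_{0,y}(0)-y_d\big),\qquad\phi_u^\omega:=\K h_u,\qquad h_u:=\Xi_u-\langle\A\chi,V\rangle.
\]
We have $\phi_u^\omega(T)=0$ and $(\phi_u^\omega)'(T)=-(g,\Xi_u(T))$. The latter does not depend on $\omega$, because $p_u(T)=0$. The adjoint equation is solved backward in time, so $\phi_u^\omega|_{[t,T]}$ depends only on $\omega|_{[t,T]}$. The $H^2$-estimates in \eqref{dec1} follow from \eqref{XiH2}, \eqref{KH2} and $V(T)=0$. If $\beta=0$, then $\gamma=0$, and the proof is complete by item 1 of Lemma \ref{reg}.

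Let $\beta\ge1/2$. Then $g_j,y_0\in D(\A)$, and \eqref{K1} becomes
\begin{equation}\label{K3}
(\K h)'=(\A g,\T h)-(g,h).
\end{equation}
The bound $\|\A S(s)\|\le1/s$ shows that $\T$ and its forward analogue are bounded from $L^\infty(0,T;L^2(\Omega))$ to $C^\beta([0,T];L^2(\Omega))$. Also, $S(\cdot)y_0$ is Lipschitz. Hence $y_u$ and $p_u$ are bounded in $C^\beta([0,T];L^2(\Omega))$, and so is $\Xi_u$. By \eqref{Xi} and \eqref{K3}, $\sigma_u^\omega$ is bounded in $C^{1,\beta}$.

It remains to prove \eqref{dec2}. Since $\gamma<1/2$, extension by zero is bounded in $H^\gamma$. The Fourier multiplier $i\varsigma(i\varsigma+\A)^{-1}$, $\varsigma\in\R$, has norm at most one. Therefore
\begin{equation}\label{maxreg}
\|\partial_t\T h\|_{H^\gamma(L^2)}\le C\|h\|_{H^\gamma(L^2)},
\end{equation}
and the same holds for the forward equation. The functions $e^{-\lambda t}$, $\lambda>0$, are bounded in $BV(0,T)$ and hence in $H^\gamma(0,T)$, so $S(\cdot)\A y_0\in H^\gamma(L^2)$. Moreover, $C^\beta\subset H^\gamma$. Step functions of level $l$ satisfy the inverse inequality $\|v\|_{H^\gamma}\le C2^{\gamma l}\|v\|_2$. We move the terms containing $f$ to the right-hand sides of the state and adjoint equations, and use \eqref{diff} and \eqref{maxreg}. For $u,v\in\U_l$ this gives
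\begin{equation}\label{dt}
\begin{aligned}
\|\partial_ty_u\|_{H^\gamma(L^2)}+\|\partial_tp_u\|_{H^\gamma(L^2)}&\le C2^{\gamma l},\\
\|\partial_t(y_u-y_v)\|_{H^\gamma(L^2)}+\|\partial_t(p_u-p_v)\|_{H^\gamma(L^2)}&\le C2^{\gamma l}\|u-v\|_2.
\end{aligned}
\end{equation}

By \eqref{K3},
\[
(\phi_u^\omega)''=(\A g,\partial_t\T h_u)-(g,\partial_th_u).
\]
The map $u\mapsto h_u\in\Y$ is bounded and Lipschitz for the $L^2$-norm. By \eqref{maxreg}, the first term therefore satisfies both estimates in \eqref{dec2}. For the second term, the chain rule gives
\[
\partial_th_u=c_u^0+c_u^1\,\partial_ty_u+c_u^2\,\partial_tp_u+\langle\A\chi,\omega\rangle,
\]
where
\[
c^0_u:=L_{0,yt}(y_u)-L_{0,yt}(0)-f_{yt}(y_u)p_u,\qquad c_u^1:=L_{0,yy}(y_u)-f_{yy}(y_u)p_u,\qquad c_u^2:=-f_y(y_u).
\]
The maps $u\mapsto c_u^i\in\Y$ are also bounded and Lipschitz for the $L^2$-norm. For $c\in H^1(L^2)$ and $w\in H^\gamma(L^2)$, the boundedness of $g$ gives
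\[
|(g,cw)(t)-(g,cw)(s)|\le C\|c\|_{H^1(L^2)}\big(\|w(t)-w(s)\|_{L^2}+|t-s|^{1/2}\|w(s)\|_{L^2}\big).
\]
Inserting this into the Gagliardo seminorm and using $\gamma<1/2$, we get
\[
\|(g,cw)\|_{H^\gamma}\le C\|c\|_{H^1(L^2)}\|w\|_{H^\gamma(L^2)}.
\]
This bilinear estimate and \eqref{dt} show that $(g,\partial_th_u)$ satisfies both estimates in \eqref{dec2}.
\end{proof}

\end{document}
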